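# Sharp smoothness of generalized Kanzow–Kleinmichel merit functions for infinite-dimensional cone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kanzow–Kleinmichel merit function is the case $p=2$ of a family $\Psi_{t,p}$, with $0<t<2$ and $p>1$, which also contains the generalized Fischer–Burmeister merit function. We study this family for Lorentz cones in Hilbert space, finite-dimensional symmetric cones, cones of positive Hilbert–Schmidt operators, and $L^2$-sums of these cones. For $1<p<4$, we prove that $\Psi_{t,p}$ is continuously Fréchet differentiable. Its gradient is Hölder continuous on bounded sets, with exponent $\min\{p-1,4/p-1\}$ and a constant independent of dimension and rank. If the underlying Jordan algebra is not associative, the exponent is optimal and differentiability fails for every $p\ge4$. This settles a question left open by Pan, Kum, Lim and Chen. For $p=2$ and differentiable monotone problems, we show that bounded asymptotically stationary sequences are minimizing. For $t=1$ and each $p\in(1,3/2)\cup(2,4)$, we construct a strongly monotone problem with a stationary point that is not a solution.

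**Key words:** Hilbert space, complementarity, symmetric cone, merit functions, Hölder continuity.

## 1 Introduction

Let $\mathbb K$ be a closed self-dual cone in a real Hilbert space $\mathcal H$, and let $T:\mathcal H\to\mathcal H$ be F(réchet)-differentiable. The complementarity problem $\mathrm{CP}(\mathbb K,T)$ asks for a point $x$ with

$$x\in\mathbb K,\qquad T(x)\in\mathbb K,\qquad \langle x,T(x)\rangle=0. \tag{1}$$

A mapping $\Phi:\mathcal H\times\mathcal H\to\mathcal H$ is a *C-function* if its zeros are exactly the orthogonal pairs in $\mathbb K\times\mathbb K$. The *merit function* $\Psi=\|\Phi\|^2$ then turns (1) into the unconstrained minimization of $\Psi(x,T(x))$. The usefulness of this reformulation depends on the smoothness of $\Psi$.

When $\mathbb K$ comes from a Jordan product $\bullet$, a standard choice is the function of Kanzow and Kleinmichel [11],

$$\Phi_t(x,y)=\big[(x-y)^2+2t\,x\bullet y\big]^{1/2}-(x+y),\qquad 0<t<2. \tag{2}$$

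For $t=1$ this is the Fischer–Burmeister (FB) function. On finite-dimensional second-order cones, the FB merit function is smooth [4] and has a Lipschitz gradient [3]. Pan and Chen [15] proved both properties for $\|\Phi_t\|^2$ on finite-dimensional symmetric cones, and stationary points of the FB merit function on such cones were analyzed in [14]. Chiang, Pan and Chen [5] treated the Lorentz cone of a Hilbert space. They proved that $\|\Phi_t\|^2$ is continuously F-differentiable, and that stationary points solve (1) when $T$ is monotone.

Much less is known when squares are replaced by $p$th powers. Put $\theta=\min\{t,2-t\}$, choose $\sigma\in\{-1,1\}$ with $\sigma(1-\theta)=t-1$, and define for $p>1$

$$\Phi_{t,p}(x,y):=\Big[\theta\big(|x|^p+|y|^p\big)+(1-\theta)|x+\sigma y|^p\Big]^{1/p}-(x+y),\qquad \Psi_{t,p}:=\|\Phi_{t,p}\|^2. \tag{3}$$

Then $\Phi_{t,2}=\Phi_t$, and $\Phi_{1,p}$ is the generalized FB function. For scalars and $t\le1$, the family (3) is due to Hu, Huang and Chen [9]; see [10] for related work on finite-dimensional second-order cones. Kum and Lim [12] asked whether $\Phi_{1,p}$ is a C-function on symmetric cones, and Zhang and Gao [17] confirmed this for integer $p$. The smoothness result closest to ours is that of Pan, Kum, Lim and Chen [16]. They showed that $\Psi_{1,p}$ is smooth on finite-dimensional second-order cones for $1<p<4$, as a partial answer to the question of whether it is smooth for all $p>1$.

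In this paper we determine the smoothness of $\Psi_{t,p}$ on the class of cones described in Section 2. It contains all the cones above, as well as cones of infinite rank with empty interior. Section 3 shows that $\Phi_{t,p}$ is a C-function for every real $p>1$. In Section 4 we prove that, for $1<p<4$ and $u,v\in\mathcal H\times\mathcal H$,

$$\|\nabla\Psi_{t,p}(u)-\nabla\Psi_{t,p}(v)\|\le C\,\|u-v\|^{\alpha}\big(\|u\|+\|v\|\big)^{1-\alpha},\qquad \alpha:=\min\Big\{p-1,\frac4p-1\Big\}, \tag{4}$$

where $C$ depends only on $t$ and $p$. This contains the smoothness theorems of [5, 15, 16]. On every nonassociative algebra in the class, neither the exponent $\alpha$ nor the restriction $p<4$ can be improved. The proof uses second differences and a regularization adapted to the increment, so it needs no gradient formulas on the boundary of the cone. In Section 5 we give a quantitative form of [5, Theorem 5.1] for $p=2$ on all these cones. We also show that, for $t=1$, its conclusion can fail when $1<p<3/2$ or $2<p<4$.

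Throughout, $0<t<2$, and $C$ denotes positive constants depending only on $t$ and $p$. The singular values of a compact operator are $s_0\ge s_1\ge\cdots$, and $\|\cdot\|_q$ is the Schatten norm, with $\|\cdot\|_\infty$ the operator norm. We write $[a,b]=ab-ba$, $\operatorname{Re}a=(a+a^*)/2$, and

$$\Delta_kG(u):=G(u+k)+G(u-k)-2G(u).$$

The space of real symmetric $n\times n$ matrices is $\mathcal S^n$, and $c_s\in\mathcal S^2$ is the orthogonal projection onto the line through $(\cos s,\sin s)$.

## 2 Cones and Jordan products

This section specifies the spaces under consideration and relates them to complex operators. A *basic algebra* is one of the following.

**(A)** A real Hilbert space with a unit vector $e$ and the product
$$(x'+\lambda e)\bullet(y'+\mu e)=\mu x'+\lambda y'+(\langle x',y'\rangle+\lambda\mu)e\qquad (x',y'\perp e).$$
This is the setting of [5].

**(B)** The self-adjoint Hilbert–Schmidt operators on a real, complex or quaternionic Hilbert space of any dimension.

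**(C)** The algebra $\mathbb A$ of Hermitian $3\times3$ octonion matrices.

In (B) and (C), $x\bullet y=(xy+yx)/2$ and the inner product is the real trace form. Every element of a basic algebra has a spectral decomposition, which defines $|x|^p$ and the roots of positive elements.

A nonzero space $\mathcal H$ is called *admissible* if it is a Hilbert direct sum of Bochner spaces $L^2(\mu_i;V_i)$ with each $V_i$ basic. All operations are taken pointwise. The cone $\mathbb K$ consists of the elements whose values have nonnegative eigenvalues almost everywhere.

Taking point masses for the $\mu_i$ gives every Euclidean Jordan algebra [8]. It also gives the unital JH-algebras, which correspond to the symmetric cones of Hilbert spaces [6], [7, Section 4]. From now on, $\mathcal H$ is admissible.

We use the following standard facts; see [2], and [13] for (ii).

**Property 2.1** **(i)** *For $0\le\beta\le1$, the map $w\mapsto w^\beta$ is monotone and concave on positive operators. In particular, for Hermitian matrices $a$ and $z\succ0$,*
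$$|a|^p\preceq Mz^p\quad\Longrightarrow\quad \big\||a|^\beta z^{-\beta}\big\|_\infty\le M^{\beta/p}\qquad(0<\beta\le p/2). \tag{5}$$

**(ii)** *$\operatorname{tr}(v+w)^\beta\le\operatorname{tr}v^\beta+\operatorname{tr}w^\beta$ for matrices $v,w\succeq0$ and $0<\beta\le1$.*

**(iii)** *$s_{i+j}(a+b)\le s_i(a)+s_j(b)$ and $|\operatorname{tr}(ab)|\le\sum_i s_i(a)s_i(b)$. Schatten norms satisfy Hölder's inequality.*

By an *embedding* we mean an injective Jordan homomorphism that multiplies all norms by a constant. Embeddings commute with the operations in (3).

**Lemma 2.1** *Every algebra of type (B) embeds in a complex one. Any four elements of an algebra of type (A) lie in a subalgebra that embeds in the complex Hermitian $4\times4$ matrices.*

**Proof.** For (B), complexify a real space, or regard a quaternionic space as a complex one. For (A), the four elements lie in the span of $e$ and at most four orthonormal vectors orthogonal to $e$. Send $e$ to $I$ and these vectors to anticommuting Hermitian Dirac matrices. $\square$

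The algebra $\mathbb A$ has no such embedding, and the next lemma serves as a substitute. Let $\mathbb B\subset\mathbb A$ be the subalgebra of complex Hermitian matrices, and put $\Sigma=\mathbb B\times\mathbb B$. We recall two classical facts [18].

- The automorphism group $G$ of $\mathbb A$ is a compact group of isometries. Its Lie algebra $\mathfrak g$ consists of the derivations of $\mathbb A$ and has dimension $52$.
- The automorphisms of the octonions fixing $\mathbb C$ act entrywise as a subgroup $G_0\cong SU(3)$ of $G$, with fixed space $\mathbb B$. Its Lie algebra consists of the derivations vanishing on $\mathbb B$.

The derivations of $\mathbb B$ form $\mathfrak{su}(3)$. Hence the elements of $\mathfrak g$ preserving $\mathbb B$ form a space of dimension at most $8+8=16$.

**Lemma 2.2** *For any $c\in\Sigma$ and $u\in\mathbb A\times\mathbb A$, there is $g\in G$ with $gu\in\Sigma$ and $\|gu-c\|\le\|u-c\|$.*

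**Proof.** The pairs generating $\mathbb B$ as a unital Jordan algebra form a Zariski open subset of $\Sigma$. It is nonempty: take $\operatorname{diag}(1,2,3)$ and a matrix with entries $1,1,\mathrm i$ in positions $(1,2),(2,3),(1,3)$. It is therefore dense, and by compactness of $G$ we may assume that $c$ generates $\mathbb B$.

Let $\Pi$ be the orthogonal projection onto $\Sigma^\perp$, a space of dimension $36$. If $X\in\mathfrak g$ and $\Pi Xc=0$, then $X$ preserves $\mathbb B$. Thus $X\mapsto\Pi Xc$ has rank at least $52-16=36$, and $\Pi(\mathfrak gc)=\Sigma^\perp$. The subspace $\mathfrak gc$ is $G_0$-invariant, and averaging over $G_0$ is the map $I-\Pi$. Hence $\Sigma^\perp\subset\mathfrak gc$.

Choose $g$ minimizing $\|gu-c\|$. Differentiation along one-parameter subgroups gives $gu\perp\mathfrak gc$, so $gu\in\Sigma$. $\square$

## 3 Generalized Kanzow–Kleinmichel merit function

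In this section we show that (3) defines a merit function, and then prepare the estimates needed in Section 4. We abbreviate $\Phi=\Phi_{t,p}$ and $\Psi=\Psi_{t,p}$. For $u=(x,y)$, put

$$\xi_1(u)=\theta^{1/p}x,\qquad \xi_2(u)=\theta^{1/p}y,\qquad \xi_3(u)=(1-\theta)^{1/p}(x+\sigma y),$$

$$w(u)=\sum_{j=1}^3|\xi_j(u)|^p,\qquad \ell(u)=x+y.$$

Thus $\Phi(u)=w(u)^{1/p}-\ell(u)$.

**Lemma 3.1** *For $p>1$, the mapping $\Phi:\mathcal H\times\mathcal H\to\mathcal H$ is well defined and continuous, and $\|\Phi(u)\|\le C\|u\|$.*

**Proof.** In a complex algebra of type (B), let $z=w(u)^{1/p}$. Property 2.1(iii) gives $s_{3i}(z)\le\sum_js_i(\xi_j)$. Hence
$$\sum_{i\ge3n}s_i(z)^2\le9\sum_j\sum_{i\ge n}s_i(\xi_j)^2 .$$
The case $n=0$ is the required bound. Along a convergent sequence of points $u$, these tails are uniformly small and $z$ converges in operator norm. So $z$ converges in Hilbert–Schmidt norm.

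The other algebras of types (A) and (B) are covered by Lemma 2.1; for (A) we use uniform continuity on bounded sets of $4\times4$ matrices. For (C), use continuity of the functional calculus and homogeneity. The general case follows by dominated convergence. $\square$

Let $a$ be a bounded self-adjoint operator with an orthonormal eigenbasis and eigenvalues $a_i$. Define $D_a$ on Hilbert–Schmidt operators by multiplying the $(i,j)$ entry by the divided difference of $|\cdot|^p$ at $(a_i,a_j)$. Then
$$D_a[a,b]=[|a|^p,b]\qquad\text{and}\qquad D_a\preceq D_{|a|}.$$
For matrices, $D_a$ is the derivative at $a$ of the $C^1$ map $|\cdot|^p$; see [2, Chapter V].

**Proposition 3.1** *For every $p>1$, $\Phi_{t,p}$ is a C-function associated with $\mathbb K$.*

**Proof.** The assertion is pointwise. By Lemmas 2.1 and 2.2, it suffices to treat complex algebras of type (B). If $x,y\succeq0$ and $\langle x,y\rangle=0$, then $xy=0$ and so $\Phi(x,y)=0$.

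Conversely, suppose that $z:=x+y\succeq0$ and $z^p=w(x,y)$. If $\sigma=1$, cancellation reduces this equation to the case $\theta=1$. We may therefore assume $\sigma=-1$. Put $k=[x,y]$. Taking commutators of the equation with $y$ and with $x$ gives
$$D_zk=\theta D_xk+(1-\theta)D_{x-y}k,\qquad D_zk=\theta D_yk-(1-\theta)D_{x-y}k .$$
Therefore
$$2D_zk=\theta(D_x+D_y)k. \tag{6}$$

For compact $v\succeq0$, let $q(v)=\langle k,D_{v^{1/p}}k\rangle$. This function is homogeneous of degree $1-1/p$. We claim that it is increasing and concave. By continuity, it is enough to check this after adding a positive multiple of $I$ to $v$. With $M_\tau b=\tau vb+(1-\tau)bv$, we then have, entry by entry,
$$D_{v^{1/p}}^{-1}=\frac1p\int_0^1M_\tau^{1/p-1}\,d\tau .$$
Consequently
$$q(v)=p\min\Big\{\int_0^1\langle k_\tau,M_\tau^{1-1/p}k_\tau\rangle\,d\tau\ :\ \int_0^1k_\tau\,d\tau=k\Big\}.$$
Since $M_\tau$ is linear and increasing in $v$, the claim follows from Property 2.1(i).

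Now (6) and $\theta(|x|^p+|y|^p)\preceq z^p$ give
$$2q(z^p)\le\theta\big(q(|x|^p)+q(|y|^p)\big)\le2\theta\, q\Big(\frac{z^p}{2\theta}\Big)=(2\theta)^{1/p}q(z^p).$$
As $(2\theta)^{1/p}<2$, we get $q(z^p)=0$. In an eigenbasis of $z$, the entry $k_{ij}$ thus vanishes unless both eigenvalues are zero. It vanishes in that case too, because $k=[z,y]$.

Hence $x$ and $y$ have a common eigenbasis. Each pair $a,b$ of corresponding eigenvalues satisfies $a+b\ge0$ and
$$\theta(|a|^p+|b|^p)+(1-\theta)|a-b|^p=(a+b)^p .$$
The left side would be strictly smaller than the right if $ab>0$, and strictly larger if $ab<0$. So $ab=0$ and $a,b\ge0$. $\square$

The next three lemmas concern complex matrices of arbitrary order. Set $r=p/2-1$ and $\kappa=2\theta^{-1/p}$, and define
$$F(w,\ell)=\|w^{1/p}-\ell\|_2^2,\qquad \mathcal D=\big\{(w,\ell): w\succ0,\ -\kappa w^{1/p}\preceq\ell\preceq\kappa w^{1/p}\big\}.$$
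By Property 2.1(i), $\mathcal D$ is convex and contains $(w(u)+\delta,\ell(u))$ for every $\delta\succ0$.

For $z\succ0$ with eigenvalues $\zeta_i$, and any matrix $b$ written in an eigenbasis of $z$, put
$$Q_z(b)=\sum_{i,j}\frac{\zeta_i^{2-p}+\zeta_j^{2-p}}{\zeta_i^p+\zeta_j^p}\,|b_{ij}|^2 .$$
Then $Q_z^{1/2}$ is a norm and $Q_z(b^*)=Q_z(b)$. Since $\zeta_i^p+\zeta_j^p\ge\max\{\zeta_i,\zeta_j\}^p$, we have
$$Q_z(b)\le2\|z^{1-p}b\|_2^2\quad(1<p\le2),\qquad Q_z(b)\le2\|z^{-p/2}bz^{-r}\|_2^2\quad(p\ge2). \tag{7}$$

**Lemma 3.2** *Let $p>1$, $(w,\ell)\in\mathcal D$ and $z=w^{1/p}$. For Hermitian $b$,*
$$|\partial_wF(w,\ell)b|\le C\|z^{-r}bz^{-r}\|_1. \tag{8}$$
*Along a $C^2$ curve in $\mathcal D$ on which $\ell$ is affine,*
$$|F''|\le C\big(\|\ell'\|_2^2+Q_z(w')+\|z^{-r}w''z^{-r}\|_1\big). \tag{9}$$

**Proof.** Let $g(w)=w^{1/p}$ and $R=(w+\lambda)^{-1}$. For a constant $\gamma_p>0$,
$$g'(w)b=\gamma_p\int_0^\infty RbR\,\lambda^{1/p}d\lambda,\qquad -g''(w)[b,b]=2\gamma_p\int_0^\infty RbRbR\,\lambda^{1/p}d\lambda\succeq0 .$$
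In particular, $g'(w)$ is self-adjoint and preserves order.

Put $\phi=z-\ell$ and $h=g'(w)\phi$. Since $\pm\phi\preceq Cz$, we get $\pm h\preceq Cg'(w)z=Cz^{2-p}/p$. Thus $\|z^rhz^r\|_\infty\le C$, and (8) follows from $\partial_wF\,b=2\operatorname{tr}(hb)$.

With $b=w'$, the chain rule gives
$$F''=2\|g'(w)b-\ell'\|_2^2+2\operatorname{tr}\big(\phi\, g''(w)[b,b]\big)+2\operatorname{tr}(hw'').$$
The last term is covered by (8). The map $g'(w)$ multiplies $b_{ij}$ by the divided difference $(\zeta_i-\zeta_j)/(\zeta_i^p-\zeta_j^p)$, which is at most $\max\{\zeta_i,\zeta_j\}^{1-p}$. Hence $\|g'(w)b\|_2^2\le2Q_z(b)$.

Using $\pm\phi\preceq Cz$ and the sign of $g''$, we bound the modulus of the middle term by
$$C\sum_{i,j}\zeta_i|b_{ij}|^2\int_0^\infty\frac{\lambda^{1/p}\,d\lambda}{(\zeta_i^p+\lambda)^2(\zeta_j^p+\lambda)} .$$
Replacing $\zeta_j^p+\lambda$ by either of its summands shows that the integral is at most $C\zeta_i^{1-p}\min\{\zeta_i^{-p},\zeta_j^{-p}\}$. So this term is also at most $CQ_z(b)$. $\square$

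For $p\le2$ we need a second-difference estimate. Its proof uses a finite-rank truncation of the kind employed by Aleksandrov and Peller [1].

**Lemma 3.3** *If $1<p\le2$ and $a,k$ are Hermitian, then*
$$\big\||a+k|^p+|a-k|^p-2|a|^p\big\|_{2/p}\le C\|k\|_2^p .$$

**Proof.** For $p=2$ the matrix on the left is $2k^2$. Let $p<2$ and $U_\lambda(a)=\mathrm i\lambda(a+\mathrm i\lambda)^{-1}$. Then $|a|^p$ is a constant multiple of
$$\int_0^\infty\big(I-\operatorname{Re}U_\lambda(a)\big)\lambda^{p-1}d\lambda .$$
Since $\|U_\lambda\|_\infty\le1$ and $\|U_\lambda''[k,k]\|_\infty\le2\|k\|_\infty^2/\lambda^2$, we have
$$\|\Delta_kU_\lambda(a)\|_\infty\le4\min\{1,\|k\|_\infty^2/\lambda^2\}.$$

Replace the $i$ eigenvalues of $k$ of largest modulus by zero. By the resolvent identity, this changes $\Delta_kU_\lambda(a)$ by a matrix of rank at most $2i$. Hence
$$s_{2i}\big(\Delta_kU_\lambda(a)\big)\le4\min\{1,s_i(k)^2/\lambda^2\}.$$
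For every Hermitian $h$, it follows that
$$\big|\operatorname{tr}\big(h\,\Delta_kU_\lambda(a)\big)\big|\le8\sum_is_i(h)\min\{1,s_i(k)^2/\lambda^2\}.$$
The integral of the right side against $\lambda^{p-1}d\lambda$ is $C\sum_is_i(h)s_i(k)^p\le C\|h\|_{2/(2-p)}\|k\|_2^p$. Duality gives the result. $\square$

For $p>2$, the powers $z^{-r}$ in (9) can be large. They are controlled once $z^p$ also dominates a suitable multiple of $|k|^p$.

**Lemma 3.4** *Let $2<p<4$ and $0<\varepsilon\le1$. Suppose that $a,k$ are Hermitian, $z\succ0$, and*
$$\|a\|_2\le1,\qquad\|k\|_2\le\varepsilon,\qquad|a|^p\preceq z^p,\qquad|k|^p\preceq\varepsilon^{p-2}z^p .$$
*Then $A(s)=|a+sk|^p$ is of class $C^2$, and its derivatives at $0$ satisfy*
$$Q_z(A')+\|z^{-r}A''z^{-r}\|_1\le52\,\varepsilon^{4/p}.$$

**Proof.** Here $0<r<1$. For $\lambda>0$, put
$$R=(a+\mathrm i\lambda)^{-1},\qquad V=aR,\qquad U=I-V=\mathrm i\lambda R,\qquad W=aV=a-\mathrm i\lambda-\lambda^2R .$$
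These matrices are normal and commute, and $U,V$ are contractions. Let $d\nu$ be the multiple of $\lambda^{2r-1}d\lambda$ for which
$$\int V^*V\,d\nu=|a|^{2r},\qquad \int W^*W\,d\nu=|a|^p .$$

Differentiation in the direction $k$ gives
$$W'=k-UkU=Vk+UkV,\qquad W''=2UkRkU .$$
Since $W^*U=\mathrm i\lambda V^*V$, it follows that
$$W^*W''=2V^*VkUkU=2V^*Vk(k-W').$$
Thus $W^*W$ and its first two derivatives are $O(\min\{1,\lambda^{-2}\})$, locally uniformly in $a$. We may therefore differentiate under the integral. So $A$ is $C^2$, and with $B=\int W^*W'\,d\nu$,
$$A'=B+B^*,\qquad A''=2\int W'^*W'\,d\nu+4\operatorname{Re}\Big(|a|^{2r}k^2-\int V^*VkW'\,d\nu\Big). \tag{10}$$

By (5), $\||a|^rz^{-r}\|_\infty\le1$. Also $\||a|^r\|_{2/r}\le1$, and
$$\|kz^{-r}\|_{2/(1-r)}\le\big\||k|^{1-r}\big\|_{2/(1-r)}\big\||k|^rz^{-r}\big\|_\infty\le\varepsilon^{1-r}\varepsilon^{(p-2)r/p}=\varepsilon^{2/p}. \tag{11}$$

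Write $\|X\|_\nu=(\int\|X\|_2^2\,d\nu)^{1/2}$. Hölder's inequality and (11) give
$$\|Vkz^{-r}\|_\nu=\big\||a|^rkz^{-r}\big\|_2\le\varepsilon^{2/p}.$$
Define $|a|^{-r}$ to be zero on $\ker a$, where $V$ vanishes. Then
$$\|kVz^{-r}\|_\nu\le\big\|kV|a|^{-r}\big\|_\nu\le\|k\|_2\le\varepsilon .$$
In the same way $\|kV^*Vz^{-r}\|_\nu\le\varepsilon$, because $(V^*V)^2\preceq V^*V$. Since $\varepsilon\le\varepsilon^{2/p}$, we obtain $\|W'z^{-r}\|_\nu\le2\varepsilon^{2/p}$.

For any fixed matrix $X$, the hypothesis $|a|^p\preceq z^p$ gives $\|Wz^{-p/2}X\|_\nu\le\|X\|_2$. By the Cauchy–Schwarz inequality,
$$\|z^{-p/2}Bz^{-r}\|_2\le\|W'z^{-r}\|_\nu .$$
Hence (7) yields $Q_z(A')\le4Q_z(B)\le32\,\varepsilon^{4/p}$. Finally, by (10),
$$\begin{aligned}\|z^{-r}A''z^{-r}\|_1\le{}&2\|W'z^{-r}\|_\nu^2+4\|kV^*Vz^{-r}\|_\nu\|W'z^{-r}\|_\nu\\&+4\big\|z^{-r}|a|^r\big\|_\infty\big\||a|^r\big\|_{2/r}\|k\|_2\|kz^{-r}\|_{2/(1-r)}\ \le\ 20\,\varepsilon^{4/p}.\qquad\square\end{aligned}$$

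We close the section with a homogeneous version of the classical description of Hölder classes by second differences.

**Lemma 3.5** *Let $0<\alpha\le1$, and let $\psi$ be a continuous real function on a Hilbert space such that, for all $u,k$,*
$$|\Delta_k\psi(u)|\le M\|k\|^{1+\alpha}(\|u\|+\|k\|)^{1-\alpha}. \tag{12}$$
*Then $\psi$ is F-differentiable. With $M'$ depending only on $M$ and $\alpha$,*
$$|\psi(u+k)-\psi(u)-\langle\nabla\psi(u),k\rangle|\le M'\|k\|^{1+\alpha}(\|u\|+\|k\|)^{1-\alpha}, \tag{13}$$
*and $\|\nabla\psi(u)-\nabla\psi(v)\|\le M'\|u-v\|^\alpha(\|u\|+\|v\|)^{1-\alpha}$.*

**Proof.** Let $d_n(k)=2^n(\psi(u+2^{-n}k)-\psi(u))$. By (12),
$$|d_n(k)-d_{n+1}(k)|\le M2^{-n\alpha}\|k\|^{1+\alpha}(\|u\|+\|k\|)^{1-\alpha}.$$
So $d_n$ converges uniformly on bounded sets to a continuous function $d$ with $d(0)=0$. Applying (12) at $u+2^{-n}k$ with increment $2^{-n}k'$ gives $d(k+k')+d(k-k')=2d(k)$. Hence $d$ is linear. Summing the displayed bounds proves differentiability and (13).

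Let $\mathcal R(u,k)$ be the remainder in (13). Then
$$\langle\nabla\psi(v)-\nabla\psi(u),k\rangle=\mathcal R(u,v-u+k)-\mathcal R(u,v-u)-\mathcal R(v,k).$$
Taking the supremum over $\|k\|=\|u-v\|$ proves the last assertion. $\square$

## 4 Smoothness of merit function

We now prove (4) and show that it is sharp. The main step is to verify (12) for matrices, with a constant independent of their order.

**Proposition 4.1** *Let $1<p<4$, and let $\alpha$ be as in (4). On pairs of complex Hermitian matrices of any order, $\Psi$ satisfies (12) with $M$ depending only on $t$ and $p$.*

**Proof.** By homogeneity, assume that $\|u\|+\|k\|=1/2$ and $\varepsilon:=2\|k\|>0$. Then $\|\xi_j(u+sk)\|_2\le1$ for $|s|\le1$, and $\|\xi_j(k)\|_2\le\varepsilon\le1$. We must prove $|\Delta_k\Psi(u)|\le C\varepsilon^{1+\alpha}$.

Put $\ell_s=\ell(u+sk)$. We shall use the identity
$$\chi(1)+\chi(-1)-2\chi(0)=\int_{-1}^1(1-|s|)\chi''(s)\,ds\qquad(\chi\in C^2). \tag{14}$$

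*Case 1: $1<p\le2$.* Fix a small $\eta>0$, and interpolate linearly:
$$w_s=\tfrac{1+s}2\,w(u+k)+\tfrac{1-s}2\,w(u-k)+\eta I,\qquad z_s=w_s^{1/p}.$$
By convexity, $(w_s,\ell_s)\in\mathcal D$.

Fix $j$, and let $a=\xi_j(u+k)$ and $b=\xi_j(u-k)$. Let $e_i$ and $f_l$ be orthonormal eigenbases of $a$ and $b$, with eigenvalues $a_i$ and $b_l$. Define $E$ by
$$e_i^*Ef_l=\frac{|a_i|^p-|b_l|^p}{|a_i|^{p-1}+|b_l|^{p-1}}\;e_i^*f_l\qquad(0/0:=0).$$
This entry has modulus at most $p\,|e_i^*(a-b)f_l|$. Therefore
$$|a|^p-|b|^p=|a|^{p-1}E+E|b|^{p-1},\qquad\|E\|_2\le2p\varepsilon .$$

Both $|a|^p$ and $|b|^p$ are bounded above by $2(1-|s|)^{-1}z_s^p$. Since $p-1\le p/2$, (5) and (7) give
$$Q_{z_s}(w_s')\le C\varepsilon^2/(1-|s|).$$
Also $w_s''=0$. By (9) and (14),
$$|F(w_1,\ell_1)+F(w_{-1},\ell_{-1})-2F(w_0,\ell_0)|\le C\varepsilon^2 .$$

It remains to replace $w_0$ by $w(u)+\eta I$. Their difference is $\frac12\Delta_kw(u)$. At any point $z^p$ of the segment joining them, $(z^p,\ell_0)\in\mathcal D$, and $\|z\|_2^p=\|z^p\|_{2/p}\le4$ if $\eta$ is small. By (8), Hölder's inequality and Lemma 3.3,
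$$|F(w_0,\ell_0)-F(w(u)+\eta I,\ell_0)|\le C\sup_z\|z\|_2^{2-p}\,\|\Delta_kw(u)\|_{2/p}\le C\varepsilon^p .$$
Letting $\eta\downarrow0$ gives $|\Delta_k\Psi(u)|\le C\varepsilon^p$.

*Case 2: $2<p<4$.* We regularize by the matrix
$$\delta=\varepsilon^{2-p}\sum_j|\xi_j(k)|^p+\eta I .$$
By Property 2.1(ii), $\operatorname{tr}\delta^{2/p}\le4\varepsilon^{4/p}$ for sufficiently small $\eta>0$. Put $\chi(s)=F(w(u+sk)+\delta,\ell_s)$.

Since $-1<2/p-1<0$, the map $w\mapsto w^{2/p-1}$ reverses order. Thus (8) gives
$$\begin{aligned}|\chi(s)-\Psi(u+sk)|&\le C\int_0^1\operatorname{tr}\big((w(u+sk)+\tau\delta)^{2/p-1}\delta\big)\,d\tau\\&\le C\operatorname{tr}\delta^{2/p}\int_0^1\tau^{2/p-1}d\tau\le C\varepsilon^{4/p}.\end{aligned}$$

For each $j$ and $|s|\le1$, Lemma 3.4 applies to the matrix $\xi_j(u+sk)$, the increment $\xi_j(k)$, and $z=(w(u+sk)+\delta)^{1/p}$. Hence (9) gives $|\chi''(s)|\le C\varepsilon^{4/p}$. Together with (14), this proves $|\Delta_k\Psi(u)|\le C\varepsilon^{4/p}$. $\square$

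**Theorem 4.1** *Let $\mathcal H$ be admissible, $0<t<2$ and $1<p<4$. Then the merit function $\Psi_{t,p}$ is continuously F-differentiable on $\mathcal H\times\mathcal H$. With $\alpha=\min\{p-1,4/p-1\}$,*
$$\|\nabla\Psi_{t,p}(u)-\nabla\Psi_{t,p}(v)\|\le C\|u-v\|^\alpha(\|u\|+\|v\|)^{1-\alpha}$$
*for all $u,v\in\mathcal H\times\mathcal H$, where $C$ depends only on $t$ and $p$.*

**Proof.** By Lemmas 3.1 and 3.5, it suffices to prove (12) with a constant depending only on $t$ and $p$. This inequality is unchanged when the norm is rescaled. For types (A) and (B), it therefore follows from Proposition 4.1, Lemma 2.1 and finite-rank approximation.

Consider type (C). Normalize $\|u\|+\|k\|=1$, with $\varepsilon=\|k\|>0$. Since $\Psi$ is $G$-invariant, Lemma 2.2 allows us to assume $u\in\Sigma$. The restriction $\Psi|_\Sigma$ satisfies (13); let $\gamma\in\Sigma$ be its gradient at $u$. For $\rho\ge0$,
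$$\rho^{1+\alpha}(1+\rho)^{1-\alpha}\le\rho^{1+\alpha}+\rho^2\le2\varepsilon^{\alpha-1}(\varepsilon^2+\rho^2).$$
Hence, with $M=C\varepsilon^{\alpha-1}$ and either sign, every $v\in\Sigma$ satisfies
$$\pm\Psi(v)\le\pm\Psi(u)\pm\langle\gamma,v-u\rangle+M\big(\varepsilon^2+\|v-u\|^2\big). \tag{15}$$

The left side is $G$-invariant. The right side is a constant plus $M\|v-c\|^2$, where $c=u\mp\gamma/(2M)\in\Sigma$. By Lemma 2.2, (15) therefore holds for all $v\in\mathbb A\times\mathbb A$. Adding its instances at $v=u+k$ and $v=u-k$ gives $|\Delta_k\Psi(u)|\le4M\varepsilon^2$, which is (12).

For general $\mathcal H$, integrate and sum the pointwise inequality (12), and apply Hölder's inequality with exponents $2/(1+\alpha)$ and $2/(1-\alpha)$. $\square$

Basic algebras of dimension at most two are associative, and all the others contain a copy of $\mathcal S^2$. So $\mathcal S^2$ embeds in every nonassociative admissible space. In particular, part (b) below covers every Lorentz cone of dimension at least three.

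**Theorem 4.2** *Let $\mathcal H$ be admissible and $0<t<2$.*

**(a)** *If $1<p<2$, then $\nabla\Psi_{t,p}$ is not locally Hölder continuous of any order greater than $p-1$.*

**(b)** *Suppose that $\mathcal H$ is not associative. If $2<p<4$, then $\nabla\Psi_{t,p}$ is not locally Hölder continuous of any order greater than $4/p-1$. If $p\ge4$, there is a point at which $\Psi_{t,p}$ is not F-differentiable.*

**Proof.** (a) Let $c\in\mathcal H$ be a nonzero idempotent. A scalar expansion gives
$$\Psi(-c,sc)=\|c\|^2\Big(4-4ts+\frac{4\theta}p|s|^p+O(s^2)\Big),$$
which excludes a larger exponent.

(b) It suffices to work in $\mathcal S^2$. Take $x=c_s$ and $y=c_{-s}$. Then
$$|x|^p+|y|^p=x+y=2\operatorname{diag}(\cos^2s,\sin^2s),\qquad|x-y|=|\sin2s|\,I .$$
Thus $w(x,y)$ is diagonal. Since $p>2$, its first entry is a positive constant plus $O(s^2)$, and its second entry is $2\theta s^2(1+o(1))$. Consequently
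$$\Psi(c_s,c_{-s})=\Psi(c_0,c_0)+(2\theta)^{2/p}|s|^{4/p}(1+o(1)).$$
The curve $s\mapsto(c_s,c_{-s})$ is smooth, so both assertions follow at the point $(c_0,c_0)$. $\square$

Taking $t=1$ answers the question in [16]: on a second-order cone of dimension at least three, the generalized FB merit function with $p>1$ is smooth if and only if $p<4$.

## 5 Stationary point conditions

For $1<p<4$, we have reformulated (1) as the differentiable problem
$$\min_{x\in\mathcal H}\ f(x):=\Psi_{t,p}(x,T(x)).$$
In infinite dimensions, a bounded sequence with $\nabla f(x_n)\to0$ need not have a norm-convergent subsequence. A statement about exact stationary points does not cover such sequences, so we seek a lower bound for $\|\nabla f\|$. The following lemma sharpens [5, Lemma 5.2(a)]. Its operator inequality and algebraic identity come from the approach used in [5, 14].

**Lemma 5.1** *Let $p=2$, $x,y\in\mathcal H$ and $z=w(x,y)^{1/2}$. At $(x,y)$,*
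$$\|z\|^2\langle\nabla_x\Psi,\nabla_y\Psi\rangle\ge2t\,\Psi^2,\qquad\|\nabla_y\Psi\|\le4\Psi^{1/2}.$$

**Proof.** First let $\mathcal H$ be finite-dimensional, with unit $e$. By continuity of $\nabla\Psi$, we may assume $z\in\operatorname{int}\mathbb K$. We have $z^2=a^2+b^2$, where $a=x+(t-1)y$ and $b=\sqrt{t(2-t)}\,y$.

Write $L_av=a\bullet v$ and $P(a)=2L_a^2-L_{a^2}$. The operator $P(a)$ is self-adjoint, preserves $\mathbb K$, and sends $e$ to $a^2$. Moreover, $P(z)$ is positive definite with inverse $P(z^{-1})$; see [8]. Hence $P(z)^{-1}(P(a)+P(b))$ preserves the order interval $[-e,e]$, so its spectral radius is at most one. It follows that $P(a)+P(b)\preceq P(z)$, that is, $L_a^2+L_b^2\preceq L_z^2$.

Put $h=L_z^{-1}\Phi$, $X=x\bullet h$ and $Y=y\bullet h$. The last inequality gives
$$S:=\|\Phi\|^2-\|X\|^2-\|Y\|^2-2(t-1)\langle X,Y\rangle\ge0 .$$
Differentiating $z^2=w(x,y)$ yields
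$$\nabla_x\Psi=2\big(X+(t-1)Y-\Phi\big),\qquad\nabla_y\Psi=2\big(Y+(t-1)X-\Phi\big).$$
Since $S\ge0$, we have $\|Y+(t-1)X\|\le\|\Phi\|$, which proves the second assertion. Expansion gives
$$\langle\nabla_x\Psi,\nabla_y\Psi\rangle=2t\|\Phi-X-Y\|^2+2(2-t)S .$$
Now $\Phi-X-Y=\Phi\bullet h$ and $\langle\Phi\bullet h,z\rangle=\langle\Phi,z\bullet h\rangle=\Psi$. The Cauchy–Schwarz inequality proves the first assertion.

A general $\mathcal H$ has a directed family of finite-dimensional Euclidean Jordan subalgebras with dense union: use simple functions with values in finite-dimensional subalgebras of the $V_i$. The gradient of a restriction of $\Psi$ is the orthogonal projection of $\nabla\Psi$, and these projections converge strongly to the identity. So both inequalities hold on the union, and by Theorem 4.1 they hold everywhere. $\square$

**Theorem 5.1** *Let $\mathcal H$ be admissible, $p=2$ and $0<t<2$, and let $T$ be F-differentiable and monotone. Then, for all $x\in\mathcal H$,*
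$$\big(\|x\|^2+\|T(x)\|^2\big)\,\|\nabla f(x)\|\ge\frac t4\,f(x)^{3/2}.$$
*In particular, every stationary point solves (1). If $(x_n,T(x_n))$ is bounded and $\nabla f(x_n)\to0$, then $f(x_n)\to0$.*

**Proof.** Put $y=T(x)$. Then $\nabla f(x)=\nabla_x\Psi+T'(x)^*\nabla_y\Psi$. Lemma 5.1 and monotonicity give
$$4f(x)^{1/2}\|\nabla f(x)\|\ge\langle\nabla f(x),\nabla_y\Psi\rangle\ge\langle\nabla_x\Psi,\nabla_y\Psi\rangle .$$
Multiply by $\|z\|^2$, apply Lemma 5.1 again, and use
$$\|z\|^2=\|x\|^2+\|y\|^2+2(t-1)\langle x,y\rangle\le2(\|x\|^2+\|y\|^2).\qquad\square$$

Unlike smoothness, the stationary point property does not extend to the whole range $1<p<4$. Note that the cone in case (a) below is the three-dimensional Lorentz cone.

**Proposition 5.1** *Let $t=1$. Suppose that either* **(a)** *$1<p<3/2$ and $\mathcal H=\mathcal S^2$, or* **(b)** *$2<p<4$ and $\mathcal H=\mathcal S^3$. Then there is an affine mapping $T$, with self-adjoint positive definite derivative, for which $f$ has a stationary point that does not solve (1).*

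**Proof.** It suffices to find $(x,y)$ at which $g_1=\nabla_x\Psi$ and $g_2=\nabla_y\Psi$ satisfy $\langle g_1,g_2\rangle<0$. Indeed, $\Psi(x,y)>0$ at such a point, and
$$M=I-\frac{g_2\otimes g_2}{\|g_2\|^2}-\frac{g_1\otimes g_1}{\langle g_1,g_2\rangle}$$
is positive definite with $Mg_2=-g_1$. We can then take $T(v)=y+M(v-x)$.

Consider block matrices whose first block is scalar:
$$x=\begin{pmatrix}N&0\\0&\xi\end{pmatrix},\qquad y=\begin{pmatrix}a&b^T\\b&d\end{pmatrix},\qquad Y=|y|^p .$$
Assume that $\zeta:=(|\xi|^p+Y_{22})^{1/p}\succ0$, and put $\rho=\zeta-\xi-d$. We let $N\to\infty$, and write
$$\varepsilon=N^{-p},\qquad\delta=N^{1-p},\qquad E=\operatorname{diag}(1,0),\qquad B=\operatorname{diag}(0,|\xi|^p)+Y .$$

The matrix $\varepsilon w=E+\varepsilon B$ has a simple eigenvalue $\Lambda$ near $1$, with eigenprojection $P$. Both are smooth in $(\varepsilon,B)$, and
$$\Lambda=1+\varepsilon Y_{11}+O(\varepsilon^2),\qquad P=E+\varepsilon\begin{pmatrix}0&Y_{21}^T\\Y_{21}&0\end{pmatrix}+O(\varepsilon^2).$$
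The matrix $w_\perp=w(I-P)=(E+\varepsilon B-\Lambda P)/\varepsilon$ extends smoothly to $\varepsilon=0$, with value $\operatorname{diag}(0,\zeta^p)$. Its root $w_\perp^{1/p}=(w_\perp+P)^{1/p}-P$ is smooth as well. Hence
$$\Phi=\delta\,\frac{\Lambda^{1/p}P-E}{\varepsilon}+w_\perp^{1/p}-\operatorname{diag}(0,\xi)-y$$
is smooth in $(\varepsilon,\delta,B,\xi,y)$ near $\varepsilon=\delta=0$. With $\Gamma(y)=aY_{11}/p+2b^TY_{21}$, we obtain
$$\Psi=a^2+2\|b\|^2+\|\rho\|^2-2\delta\,\Gamma(y)+O(\varepsilon+\delta^2). \tag{16}$$

Since $B$ is $C^1$ in $(\xi,y)$, this expansion may be differentiated once in $(\xi,y)$, locally uniformly. Thus $g_2$ is bounded. Also $(g_1)_{11}=\partial_N\Psi=O(N^{-p})$. Orthogonal invariance of $\Psi$ gives $[x,g_1]+[y,g_2]=0$, whence $(g_1)_{21}=O(N^{-1})$. Therefore
$$\langle g_1,g_2\rangle=\langle\nabla_\xi\Psi,\nabla_d\Psi\rangle+O(N^{-1}). \tag{17}$$

Let $y_0=\begin{pmatrix}1&1\\1&d_0\end{pmatrix}$ with $d_0>1$, and put $m=(y_0^p)_{22}$. Strict convexity gives $m>d_0^p$. The scalar function $(\xi^p+m)^{1/p}-\xi-d_0$ on $[0,\infty)$ is positive at $0$, has negative derivative, and tends to $-d_0$. Let $\xi_0>0$ be its zero.

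(a) The entry $(y_0^p)_{21}$ is the divided difference of the $p$th power at the eigenvalues of $y_0$, so it is at least $d_0^{p-1}$. Hence $\Gamma(y_0)\to\infty$ as $d_0\to\infty$, and we can fix $d_0$ with $\partial_d\Gamma(y_0)>0$.

Take $y=y_0$. For fixed $\tau$, choose $\xi=\xi_N\to\xi_0$ with $\rho=\tau\delta$. Since $p<3/2$, we have $N^{-1}=o(\delta^2)$. By (16) and (17),
$$\langle g_1,g_2\rangle=4\delta^2\,\tau\,\partial_\xi\rho\,\big(\tau\,\partial_d\rho-\partial_d\Gamma\big)+o(\delta^2),$$
with the derivatives evaluated at $(\xi_0,y_0)$. As $\partial_\xi\rho<0$, this is negative when $\tau<0$ is close to zero and $N$ is large.

(b) Take $y=\operatorname{diag}(y_0,0)$ and $\xi=\xi_0c_s$, with $s>0$ small. Then $d=d_0c_0$ and $\zeta^p=\xi_0^pc_s+mc_0\succ0$. Put $h=D_\zeta^{-1}\rho$, and let $\widehat Dh$ be the lower right block of $D_y\operatorname{diag}(0,h)$. By (16) and (17),
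$$\lim_{N\to\infty}\langle g_1,g_2\rangle=4\big\langle D_\xi h-\rho,\ \widehat Dh-\rho\big\rangle. \tag{18}$$

The eigenvalues of $\zeta$ are $\zeta_1=\xi_0+d_0+O(s^2)$ and $\zeta_2\asymp s^{2/p}$. The eigenprojection of $\zeta_1$ is $c_\varphi$, where
$$\varphi=\beta s+O(s^3),\qquad\beta=\frac{\xi_0^p}{\xi_0^p+m}\in(0,1).$$
In the eigenbasis of $\zeta$, we have $\rho_{11}=O(s^2)$, $\rho_{12}=O(s)$ and $\rho_{22}=\zeta_2+O(s^2)$. Consequently
$$h=\gamma(I-c_\varphi)+O(s),\qquad\gamma\asymp s^{4/p-2}.$$
Since $p>2$, both $s$ and $\|\rho\|$ are $o(\gamma s)$.

Let $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. The definition of $D_a$ gives
$$D_\xi(I-c_s)=0,\quad D_\xi J=\xi_0^{p-1}J+O(s),\quad\widehat D(I-c_0)=0,\quad\widehat DJ=(y_0^{p-1})_{22}J .$$
Using $c_s=c_0+sJ+O(s^2)$, we conclude that
$$D_\xi h-\rho=\gamma s\big((1-\beta)\xi_0^{p-1}J+o(1)\big),\qquad\widehat Dh-\rho=\gamma s\big(-\beta(y_0^{p-1})_{22}J+o(1)\big).$$
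Thus (18) is negative for small $s$. Fix such an $s$ and take $N$ large. $\square$

## 6 Conclusions

We have extended the smoothness theorem of [5] from $p=2$ to $1<p<4$, and from the Lorentz cone to the cones of all admissible spaces. The resulting Hölder estimate for the gradient is independent of dimension and rank. On nonassociative algebras, both the range of $p$ and the Hölder exponent are best possible.

The description of stationary points is not complete. For $t=1$ and $1<p<4$, consider the assertion that stationary points solve every differentiable monotone problem on every admissible space. It is true for $p=2$ and false for $p\notin[3/2,2]$. We have not decided it for $3/2\le p<2$, nor for $2<p<4$ when only Lorentz cones are allowed.
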